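# THE HEAD–DEGREE LAW OF SINGLE-LAYER ATTENTION OVER LARGER ALPHABETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On binary tokens, a layer of $H$ attention heads with a degree-$D$ polynomial readout computes the symmetric functions of threshold degree $T$ exactly when $DH\ge T$. We ask what replaces this law when tokens range over $r+1$ symbols. Let $T_r(D,H)$ be the largest $T$ such that these resources compute every symmetric function of threshold degree at most $T$, at every input length. For $D,H\ge r$ we prove
$$(D-r+1)(H-r+1)\;\le\;(r!)^{1/r}\,T_r(D,H)\;\le\;(D+r)(H+r).$$
Thus the product law survives, with the sharp constant $(r!)^{1/r}$: a third symbol costs a factor $\sqrt2$. Below degree $r$ the law fails, and $\Theta_r(T^{r/D})$ heads are necessary and sufficient. Our constructions ignore position, while our lower bounds permit any embedding of symbol and position, in any dimension and precision. The link is a symmetrization theorem that removes positional information without adding a head or raising the readout degree.

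## 1 INTRODUCTION

An attention layer can obtain nonlinearity from its heads or from the readout applied to their sum. For symmetric Boolean targets the two resources trade exactly: $H$ heads and a degree-$D$ readout suffice if and only if $DH$ is at least the threshold degree, whether or not the embedding uses position (Anonymous, 2026; see also Hsu & Xu, 2026; Viswanathan et al., 2026).

That theorem rests on partial fractions in one variable, the Hamming weight. Over $r+1$ symbols a symmetric function depends on $r$ counts, and the argument breaks already at $r=2$. The denominators of two heads now vanish on lines that meet, and after denominators are cleared, the output must vanish at each such intersection. Most polynomials of degree $DH$ are therefore unavailable. We ask how much this costs, and whether positional embeddings can recover the loss.

### 1.1 Our Contributions

Say that $(D,H)$ *covers* $T$ if, at every input length, every symmetric function of threshold degree at most $T$ is computed by $H$ heads with a degree-$D$ readout. Let $T_r(D,H)$ be the largest $T$ covered. The Boolean law says $T_1(D,H)=DH$.

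**A sharp law for every alphabet.** For $r\ge2$, covering $T$ requires
$$\binom{T+r}{r}\le\binom{D+r}{r}\binom{H+r}{r}$$
(Theorem 2). For $D,H\ge r$, the condition $T\le(D-r+1)\binom Hr^{1/r}$ is sufficient (Theorem 3). The two bounds agree up to shifts of $O(r)$ in $D$ and $H$. In particular, $T_r(D,H)\sim DH/(r!)^{1/r}$ as $D$ and $H$ grow, at any relative rate (Corollary 5.4).

**A transition at degree $r$.** For $D\le r$, covering $T$ takes $\Theta_r(T^{r/D})$ heads (Theorem 4). Over three symbols, a linear readout needs order $T^2$ heads, a quadratic readout needs $T-O(1)$, and a readout of degree $1\ll D\ll T$ needs about $\sqrt2\,T/D$.

**Positions do not save heads.** The value of $T_r(D,H)$ is exactly the same with and without positional embeddings (Theorem 1 and Corollary 3.3). On bits this follows from the tightness of the degree bound. For $r\ge2$ that bound is not tight, and we transform the layer itself.

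These are worst-case statements about a class of targets. Individual targets can be easier: one that depends on a single count still obeys the Boolean law. Our hard targets come from counting and have very long inputs.

### 1.2 Our Techniques

Averaging a layer over permutations of the positions does not preserve its head count, because each permutation has different denominators. We average against a signed measure under which all denominators behave as constants. Signed averages need not preserve signs, so we first restrict to inputs on which the cleared output is almost constant. Once positions are removed, multivariate partial fractions count the free parameters and give the lower bound.

For the upper bound we make attention nearly uniform. It then suffices that the outputs realize every Taylor polynomial of degree $T$ at one point. Counting dimensions supplies outputs that vanish there to high order. The main step shows that each additional generic head lowers the dimension of their common zero set, so that $r-1$ extra heads isolate the point. Nadel's vanishing theorem then supplies all the Taylor polynomials.

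## 2 MODEL AND PRELIMINARIES

**Attention layer.** We use the model of Anonymous (2026) over $\Sigma=\{0,\dots,r\}$. Head $h$ assigns a weight $\rho_h(b,i)>0$ (the exponential of a score) and a value $v_h(b,i)\in\mathbb R^d$ to symbol $b$ at position $i$. On $x\in\Sigma^n$ it returns
$$\mathrm{Att}_h(x)=\frac{\sum_i\rho_h(x_i,i)\,v_h(x_i,i)}{q_h(x)},\qquad q_h(x)=\sum_i\rho_h(x_i,i).$$
The *output* is $g(\sum_{h=1}^H\mathrm{Att}_h(x))$ for a polynomial $g$ of degree at most $D$. The layer *computes* $f:\Sigma^n\to\{-1,1\}$ if its output is nonzero with sign $f(x)$ for all $x$. Dimension and precision are unrestricted, and parameters may depend on $n$. A *joint* embedding allows arbitrary $\rho_h$ and $v_h$. In a *content-only* embedding they do not depend on $i$. Covering refers to joint embeddings unless stated otherwise.

**Degree and symmetric functions.** A function on a product of finite sets has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. The *threshold degree* of $f$ is the least degree of a function with sign $f$. We call $f$ *symmetric* if it is invariant under permutations of the positions. It then depends only on the *histogram* $t(x)=(t_1,\dots,t_r)$, where $t_b$ counts the occurrences of $b$.

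Averaging a function of degree $j$ over all permutations of the positions gives a polynomial in $t$ of degree at most $j$ (Minsky & Papert, 1969). So the symmetric functions of threshold degree at most $T$ are the functions $\operatorname{sign}P(t(x))$ with $\deg P\le T$. By perturbing the constant term, we may assume that $P$ has no zero in $\mathbb Z^r$.

**The space of outputs.** For $a\in\mathbb N_0^H$ write $|a|=\sum_h a_h$ and $q^a=\prod_hq_h^{a_h}$. For $z=(z_1,\dots,z_H)\in(\mathbb R^r)^H$ define
$$V_D(z)=\operatorname{span}\Big\{\frac{p(t)}{\prod_h(1+z_h\cdot t)^{a_h}}\;:\;\deg p\le|a|\le D\Big\}.$$

**Lemma 2.1** (Normal form). *Every output has the form $\sum_{|a|\le D}P_a(x)/q(x)^a$ with $\deg P_a\le|a|$. The outputs of content-only layers on $\Sigma^n$ are exactly the functions $F(t(x))$, where $F\in V_D(z)$ and $1+nz_{h,b}>0$ for all $h,b$.*

*Proof.* The first claim follows by expanding $g$. In a content-only head, rescale the weights so that $\rho_h(0)=1/n$, and put $z_{h,b}=\rho_h(b)-1/n$. Then $q_h=1+z_h\cdot t$, and the numerator is affine in $t$.

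Conversely, use these weights, give each head its own $r+1$ value coordinates, and let $v_h(b)=e_b/\rho_h(b)$ in those coordinates. Head $h$ returns $(n-\sum_bt_b,t_1,\dots,t_r)/q_h$. Every affine function of $t$ divided by $q_h$ is thus linear in the sum of the heads. Each generator of $V_D(z)$ is a linear combination of products of at most $D$ such ratios. □

**Poles.** Put $t_b=X_b/X_0$, $\ell_h=X_0+\sum_bz_{h,b}X_b$ and $Q=\prod_h\ell_h$. We say $z$ is *in general position* if any $r+1$ or fewer of the $\ell_h$ are linearly independent. In that case each $S\subseteq[H]$ with $1\le|S|\le r$ defines a *flat* $L_S=\{\ell_h=0:h\in S\}$ of codimension $|S|$ in projective space $\mathbb P^r$. If $\Pi$ is a form of degree $eH$, the *pole order* of $\Pi/Q^e$ along $L_S$ is $e|S|$ minus the order of vanishing of $\Pi$ along $L_S$. Define
$$R(D,H)=1+\sum_{j=1}^r\binom Hj\sum_{s=j}^D\binom{s-1}{j-1}\binom{s+r-j}{r-j}.\tag{1}$$

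**Lemma 2.2** (Partial fractions). *With real or complex coefficients:*

*(i) $\dim V_D(z)\le R(D,H)$, with equality in general position.*

*(ii) In general position, $\Pi/Q^e\in V_D(z)$ whenever its pole order along every flat is at most $D$.*

*(iii) $R(D,H)\le\binom{H+r-1}{r}\binom{D+r}{r}$, and for fixed $H$ the ratio of the two sides tends to $1$ as $D\to\infty$.*

The proof is in Appendix A.

## 3 A SYMMETRIZATION THAT PRESERVES THE HEAD COUNT

**Theorem 1** (Symmetrization). *For all $r,D,H$ and $w\ge r+1$ there is a string $\pi$ with the following property. If a symmetric $f$ on $\Sigma^{w+|\pi|}$ is computed by $H$ heads with a joint embedding and a degree-$D$ readout, then $x\mapsto f(x\pi)$ on $\Sigma^w$ is computed by $H$ heads with a content-only embedding and a degree-$D$ readout.*

We use two lemmas, both proved in Appendix B.

**Lemma 3.1** (Flattening). *Let $G>0$ have degree at most $\Delta$ on a product of $s\kappa$ finite sets, where $s>2\Delta^2/\varepsilon$. One can fix all but $\kappa$ coordinates so that the restriction of $G$ takes values in $[(1-\varepsilon)M,M]$, where $M=\max G$.*

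**Lemma 3.2** (Signed averaging). *Let $\kappa=\Delta(\Delta+1)/2$. For $k\in[\kappa]$ let $\Omega_k=\{0,\dots,s_k\}$, and let $\delta_k:\Omega_k\to\mathbb R^H$ satisfy $\delta_k(0)=0$. Suppose that $\delta_k(1),\dots,\delta_k(s_k)$ are linearly independent, and call them basis $k$. Suppose also that for $k'<k$, each vector of basis $k'$ is a combination of basis $k$ with coefficients in $[-1,1]$. Put $\delta(\omega)=\sum_k\delta_k(\omega_k)$.*

*Then there are signed measures $\nu_u$ of mass $1$ on $\prod_k\Omega_k$, indexed by the vectors $u$ in the span of basis $1$, such that:*

*(a) $\int(\delta-u)P\,d\nu_u=0$ whenever $\deg P<\Delta$;*

*(b) for every $P$, the map $u\mapsto\int P\,d\nu_u$ is a polynomial of degree at most $\deg P$;*

*(c) if the coefficients of $u$ in every basis lie in $[-\beta,\beta]$, the total variation of $\nu_u$ is at most a constant $C(\Delta,H,\beta)$.*

*Proof of Theorem 1.* Put $\Delta=DH$, take $\kappa$ and $C=C(\Delta,H,2w)$ from Lemma 3.2, and put $\varepsilon=1/(2C)$. Fix an integer $s>2\Delta^2/\varepsilon$ and let $K=\kappa s^{(r+1)^w}$. Choose $\sigma\in\Sigma^w$ containing every symbol, and let $\pi$ consist of $KH$ copies of $\sigma$. Divide the positions into $KH+1$ blocks of length $w$.

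*Choosing the positions.* Let $y_B(x)\in\mathbb R^H$ be the contribution of block $B$ to $(q_1,\dots,q_H)$ when it holds $x$. A *move* replaces $\sigma$ in one block $B$ by a rearrangement $\tau$ of $\sigma$. Its vector is $y_B(\tau)-y_B(\sigma)$.

Repeat the following $K$ times. Among the moves in unused blocks, choose some whose vectors form a basis, of maximum volume, for the span of all such vectors. By Cramer's rule, every move in an unused block has coefficients in $[-1,1]$ in this basis. Call the at most $H$ blocks involved a *group*, and mark them used. (If the span is zero, the group is empty.) In state $0$ of the group, all its blocks hold $\sigma$. In state $i$, only its $i$th chosen move is made.

Number the groups in reverse order of selection, and let $\delta_k(i)$ be the vector of the $i$th move of group $k$. Any $\kappa$ of the groups then satisfy the hypotheses of Lemma 3.2.

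Some block remains unused. Call it the *window*, and write $y$ for its contribution. Consider inputs with $x\in\Sigma^w$ in the window, states $\omega$ in the groups, and $\sigma$ in all other blocks. Each is a rearrangement of $x\pi$. By Lemma 2.1, the cleared output
$$\Pi(x,\omega)=\sum_{|a|\le D}P_a(x,\omega)\prod_hq_h(x,\omega)^{D-a_h},\qquad\deg P_a\le|a|,\tag{2}$$
has degree at most $\Delta$, and its sign is $f(x\pi)$ for every $\omega$.

*Flattening.* Apply Lemma 3.1 to $f(x\pi)\Pi(x,\cdot)$ for each of the $(r+1)^w$ strings $x$ in turn. This leaves $\kappa$ free groups, and numbers $M_x$ of sign $f(x\pi)$, with
$$|\Pi(x,\omega)-M_x|\le\varepsilon|M_x|\tag{3}$$
for all $x$ and all states $\omega$ of the free groups. On these inputs $q(x,\omega)=c+y(x)+\delta(\omega)$. Here $c\in\mathbb R_{>0}^H$ is the total weight outside the window when $\omega=0$.

*Replacing the denominators.* Let $\bar y(x)$ be the average of $y$ over the rearrangements of $x$, and put $u(x)=\bar y(x)-y(x)$. Since $\sigma$ contains every symbol, transposing two entries of any string changes $y$ by a difference of two move vectors of the window. Every rearrangement takes at most $w$ transpositions. So $u(x)$ lies in the span of every basis, with coefficients in $[-2w,2w]$.

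Define $\tilde\Pi(x)=\int\Pi(x,\omega)\,d\nu_{u(x)}(\omega)$. By (3) and (c), $|\tilde\Pi(x)-M_x|\le|M_x|/2$. Hence $\tilde\Pi(x)$ has sign $f(x\pi)$.

Put $\tilde q(x)=c+\bar y(x)$, so that $q-\tilde q=\delta-u$. By (a), we may replace the factors $q_h$ in (2) by $\tilde q_h$, one at a time, without changing the integral. Therefore
$$\tilde\Pi(x)=\sum_a\tilde P_a(x)\prod_h\tilde q_h(x)^{D-a_h},\qquad\tilde P_a(x)=\int P_a(x,\omega)\,d\nu_{u(x)}(\omega).$$
Since $u(x)$ has degree at most $1$, property (b) gives $\deg\tilde P_a\le|a|$.

*Averaging.* The function $\tilde q_h$ is the denominator of a content-only head, with positive weights $\frac1w\big(c_h+\sum_{i\in\text{window}}\rho_h(b,i)\big)$. Average $\tilde\Pi$ over the rearrangements of $x$. This preserves its sign, leaves $\tilde q$ unchanged, and turns each $\tilde P_a$ into a polynomial in $t(x)$ of degree at most $|a|$. After division by $\prod_h\tilde q_h^D$, the result is the output of a content-only layer by Lemma 2.1. □

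**Corollary 3.3.** *If $(D,H)$ covers $T$, then it does so with content-only embeddings.*

*Proof.* Let $\deg P\le T$, with no zero in $\mathbb Z^r$. For $w\ge r+1$, apply Theorem 1 to $f(x')=\operatorname{sign}P(t(x')-t(\pi))$. This gives a content-only layer for $\operatorname{sign}P(t(x))$ on $\Sigma^w$. By Lemma 2.1, the same $z$ and $F$ serve for every shorter length. □

## 4 THE LOWER BOUND

**Theorem 2** (Necessary condition). *Let $r\ge2$. If $(D,H)$ covers $T$, then*
$$\binom{T+r}{r}\;\le\;R(D,H)+rH\;\le\;\binom{D+r}{r}\binom{H+r}{r}.$$

*Proof.* We use two classical counts. On $M$ vectors in $\mathbb R^N$, any $N$ of which are independent, linear functionals produce exactly $2\sum_{i<N}\binom{M-1}{i}$ strict sign patterns (Cover, 1965). And $M\ge p$ polynomials of degree at most $k$ in $p$ variables produce at most $(4ekM/p)^p$ strict sign patterns (Warren, 1968).

Let $N=\binom{T+r}{r}$ and $R=R(D,H)$. Choose $M$ points of $\mathbb N_0^r$ such that any $N$ of them impose independent conditions on polynomials of degree at most $T$. This can be done greedily, since each new point need only avoid finitely many hypersurfaces. For large $n$ all these points are histograms. Symmetric functions of threshold degree at most $T$ therefore induce $\Omega(M^{N-1})$ patterns on them. By Corollary 3.3, each pattern is the sign of some $F\in V_D(z)$ whose denominators are positive at these points.

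By Lemma 2.2(i), $F$ is a combination of at most $R$ of the generators $t^\alpha/\prod_h(1+z_h\cdot t)^{a_h}$. After positive scaling, one coefficient is $\pm1$. The number of ways to choose the generators, this coefficient and its sign does not depend on $M$.

Fix such a choice. At each of the $M$ points, $F\prod_h(1+z_h\cdot t)^D$ is a polynomial of degree at most $DH+1$ in $z$ and the other coefficients. These are at most $rH+R-1$ variables, so there are $O(M^{rH+R-1})$ patterns in all. Letting $M\to\infty$ gives $N\le R+rH$.

The second inequality follows from Lemma 2.2(iii), because $\binom{H+r}{r}-\binom{H+r-1}{r}=\binom{H+r-1}{r-1}\ge H$ and $\binom{D+r}{r}\ge r$. □

## 5 MATCHING CONSTRUCTIONS

### 5.1 Preliminary facts

We say that $V_D(z)$ *generates $T$-jets* if every polynomial of degree at most $T$ is the order-$T$ Taylor polynomial at $0$ of one of its members.

**Lemma 5.1** (Nearly uniform attention). *If $V_D(z)$ generates $T$-jets for some real $z$, then $(D,H)$ covers $T$ with content-only embeddings.*

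*Proof.* Fix $n$ and a target $\operatorname{sign}P(t)$, where $P=\sum_{|\alpha|\le T}c_\alpha t^\alpha$. Choose $F_\alpha\in V_D(z)$ with $F_\alpha=t^\alpha+O(\|t\|^{T+1})$. The function $\sum_\alpha c_\alpha\varepsilon^{-|\alpha|}F_\alpha(\varepsilon t)$ belongs to $V_D(\varepsilon z)$. It equals $P(t)+O(\varepsilon)$ on the finite set of histograms. For small $\varepsilon>0$ it has the right signs, and $1+n\varepsilon z_{h,b}>0$. Apply Lemma 2.1. □

For the rest of this section, fix a real $z$ whose $rH$ coordinates are algebraically independent over $\mathbb Q$. Such a $z$ is in general position. We allow complex coefficients in $V_D(z)$. Taking real parts shows that this does not affect jet generation.

**Lemma 5.2** (Isolation). *Let $H\ge r$ and $m,\mu\ge1$, and suppose $R(m,H-r+1)>\binom{\mu+r-1}{r}$. Then $0$ is an isolated common zero in $\mathbb C^r$ of the members of $V_m(z)$ that vanish to order at least $\mu$ at $0$.*

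*Proof.* For $I\subseteq[H]$, let $z_I=(z_h)_{h\in I}$ and consider the space of polynomials
$$K_I=\Big\{F\prod_{h\in I}(1+z_h\cdot t)^m\;:\;F\in V_m(z_I),\ \operatorname{ord}_0F\ge\mu\Big\}.$$
It has a basis with coefficients in $\mathbb Q(z_I)$. Let $Z_I\subseteq\mathbb C^r$ be its zero set.

Any bijection between two finite algebraically independent sets extends to an automorphism of $\mathbb C$ fixing $\overline{\mathbb Q}$. Hence the dimension of $Z_I$ at $0$ depends only on $|I|$. Call it $b(|I|)$. If $I\subseteq I'$, then $Z_{I'}\subseteq Z_I$ near $0$, because no denominator vanishes there. So $b$ is non-increasing.

Vanishing to order $\mu$ imposes at most $\binom{\mu+r-1}{r}$ linear conditions. By hypothesis, $K_I\ne0$ whenever $|I|\ge H-r+1$, and so $b(H-r+1)\le r-1$. To prove $b(H)=0$, it therefore suffices to rule out $b(j+1)=b(j)\ge1$ for $H-r+1\le j<H$.

Suppose this happens. Put $I=[j+1]$, and let $Y$ be an irreducible component of $Z_I$ through $0$ of dimension $b(j)$. For every $h\in I$, the set $Y$ is contained in $Z_{I\setminus\{h\}}$, and by dimension it is a component of that set. So the coefficients of the reduced Gröbner basis of the ideal of $Y$ are algebraic over $\mathbb Q(z_{I\setminus\{h\}})$. Their minimal polynomials over $\mathbb Q(z_I)$ therefore do not involve $z_h$. As this holds for every $h\in I$, the variety $Y$ is defined over $\overline{\mathbb Q}$.

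For $A\in GL_r(\mathbb Q)$, take an automorphism of $\mathbb C$ that fixes $\overline{\mathbb Q}$ and sends each $z_h$ to $A^{\top}z_h$. It preserves $Y$ and carries $K_I$ onto $\{P(At):P\in K_I\}$. Thus $K_I$ vanishes on $AY$ for every such $A$. But $Y$ contains a nonzero point, and the $GL_r(\mathbb Q)$-orbit of that point is Zariski dense in $\mathbb C^r$. This forces $K_I=0$, a contradiction. □

We also need standard properties of multiplier ideals. Part (iii) is Nadel's vanishing theorem.

**Fact 5.3** (Lazarsfeld, 2004, Sections 9.2–9.4). *Let $\mathfrak b\ne0$ be an ideal sheaf on $\mathbb P^r_{\mathbb C}$ generated by forms of degree $e$, and let $c>0$ be rational. The multiplier ideal $\mathcal J=\mathcal J(\mathfrak b^c)$ satisfies:*

*(i) its zero set is contained in that of $\mathfrak b$;*

*(ii) if $L$ is a linear subspace of codimension $j$, $p\ge1$ is an integer, and $c\cdot\operatorname{ord}_L\mathfrak b\ge j+p-1$, then $\mathcal J$ vanishes to order at least $p$ along $L$;*

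*(iii) $H^1(\mathbb P^r,\mathcal J(k))=0$ whenever $k+r+1>ce$.*

### 5.2 The construction

**Theorem 3** (Sufficient condition). *Let $D,H\ge r\ge1$. With content-only embeddings, $(D,H)$ covers*
$$T=\Big\lceil(D-r+1)\binom Hr^{1/r}\Big\rceil.$$

*Proof.* By Lemma 5.1 it suffices to show that $V_D(z)$ generates $T$-jets. Put $E=D-r+1$ and $\mu=\lceil((T-1)m+1)/E\rceil$. As $m\to\infty$, Lemma 2.2(iii) gives
$$R(m,H-r+1)=\Big(\binom Hr+o(1)\Big)\frac{m^r}{r!},\quad\text{while}\quad\binom{\mu+r-1}{r}=\Big(\Big(\frac{T-1}{E}\Big)^r+o(1)\Big)\frac{m^r}{r!}.$$
Since $T-1<E\binom Hr^{1/r}$, we can fix $m$ so that Lemma 5.2 applies.

Let $o\in\mathbb P^r$ be the point $t=0$, with ideal sheaf $\mathfrak m$. Let $\mathfrak a$ be generated by the forms $Q^mF$, for $F\in V_m(z)$ with $\operatorname{ord}_0F\ge\mu$. These forms have degree $mH$. Each $F$ has pole order at most $m$ along every flat, so $\mathfrak a$ vanishes to order at least $m(j-1)$ along each flat of codimension $j$. Set
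$$\mathfrak b=\mathfrak a^E\,\mathfrak m^{(r+1)m-1},\qquad\mathcal J=\mathcal J(\mathfrak b^{1/m}).$$
Fact 5.3 has three consequences.

1. We have $\frac1m\operatorname{ord}_o\mathfrak b\ge\frac{E\mu-1}{m}+r+1\ge T+r$, so $\mathcal J\subseteq\mathfrak m^{T+1}$. By Lemma 5.2, $o$ is an isolated zero of $\mathcal J$.
2. Along a flat $L$ of codimension $j$ we have $\frac1m\operatorname{ord}_L\mathfrak b\ge E(j-1)$. So $\mathcal J$ vanishes along $L$ to order at least $(E-1)(j-1)$.
3. The ideal $\mathfrak b$ is generated in degree $m(EH+r+1)-1$, so $H^1(\mathbb P^r,\mathcal J(EH))=0$.

By item 3, forms of degree $EH$ map onto the global sections of $(\mathcal O/\mathcal J)(EH)$. By item 1, this sheaf has a direct summand supported at $o$ that maps onto $\mathcal O/\mathfrak m^{T+1}$. Hence there is a form $\Pi$ of degree $EH$ with any prescribed $T$-jet at $o$ that lies in $\mathcal J$ away from $o$.

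No flat contains $o$. By item 2, the pole order of $\Pi/Q^E$ along a flat of codimension $j\le r$ is at most
$$Ej-(E-1)(j-1)=E+j-1\le D.$$
So $\Pi/Q^E\in V_D(z)$ by Lemma 2.2(ii). Since $Q(o)\ne0$, its $T$-jet can be prescribed arbitrarily. □

At $r=1$, Theorem 3 gives $T=DH$, the exact Boolean value.

**Corollary 5.4** (Head–degree law). *For $D,H\ge r$,*
$$\frac{(D-r+1)(H-r+1)}{(r!)^{1/r}}\;\le\;T_r(D,H)\;\le\;\frac{(D+r)(H+r)}{(r!)^{1/r}}.$$

*Proof.* For $r=1$ this follows from the Boolean law. For $r\ge2$, apply $(k-r+1)^r\le r!\binom kr\le k^r$, valid for $k\ge r$, to Theorems 2 and 3. □

## 6 THE PRODUCT LAW FAILS BELOW DEGREE $r$

A monomial of the readout combines at most $D$ heads. When $D<r$, the sum (1) stops at $j=D$, and the growth rate in $H$ changes.

**Theorem 4.** *Fix $r\ge2$, and let $H_r(D,T)$ be the least $H$ such that $(D,H)$ covers $T\ge1$.*

*(i) If $1\le D\le r$, then $H_r(D,T)=\Theta_r(T^{r/D})$.*

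*(ii) If $D\ge r$, then $\lceil T/D\rceil\le H_r(D,T)\le\lceil T/\lfloor D/r\rfloor\rceil$.*

*(iii) $H_r(r,T)=T-O_r(1)$.*

*Proof.* (i) By (1), $R(D,H)+rH=O_r(H^D)$, so Theorem 2 gives the lower bound.

For the upper bound put $B=\lceil(T+1)^{1/D}\rceil$ and $G_i=B^{i-1}\{0,\dots,B-1\}^{r-D}$ for $i\in[D]$. By base-$B$ expansion, $G_1+\dots+G_D$ contains the grid $\{0,\dots,T\}^{r-D}$. For every direction $\xi=(e_i,y)\in\mathbb R^D\times\mathbb R^{r-D}$ with $y\in G_i$, use $T$ heads with parameters $\xi,2\xi,\dots,T\xi$. The total is $DTB^{r-D}=O_r(T^{r/D})$.

By univariate partial fractions, $V_1(z)$ contains $p(\xi\cdot t)/\prod_{k=1}^T(1+k\,\xi\cdot t)$ whenever $\deg p\le T$. It therefore realizes the $T$-jet of every polynomial in $\xi\cdot t$. Taking sums of products of $D$ such functions, $V_D(z)$ realizes the jet of $(\zeta\cdot t)^j$ for every $j\le T$ and every
$$\zeta=\Big(\lambda,\ \sum_i\lambda_iy_i\Big),\qquad\lambda\in\mathbb R^D,\ y_i\in G_i.$$

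Suppose that for some $j\le T$ these powers do not span the forms of degree $j$. A nonzero linear functional that annihilates them gives a nonzero form $\psi(\zeta)$ of degree $j$ vanishing at all these $\zeta$.

At $\lambda=(1,\dots,1)$ the points $\sum_i\lambda_iy_i$ include the grid, so no nonzero polynomial of degree at most $T$ vanishes on them. This is a full-rank condition, and it persists for nearby $\lambda$. Hence $\psi(\lambda,\cdot)=0$ for an open set of $\lambda$, which gives $\psi=0$, a contradiction. So $V_D(z)$ generates $T$-jets, and Lemma 5.1 applies.

(ii) Clearing denominators in Lemma 2.1 shows that every computed function has threshold degree at most $DH$. The parity of $t_1$ on $\Sigma^T$ has threshold degree $T$, which gives the lower bound.

Let $e=\lfloor D/r\rfloor$ and take $z$ in general position. For every form $\Pi$ of degree $eH$, the pole orders of $\Pi/Q^e$ are at most $er\le D$. By Lemma 2.2(ii), $V_D(z)$ generates $eH$-jets.

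(iii) Part (ii) gives $H_r(r,T)\le T$. By (1), $R(r,H)+rH=H^r/r!+O_r(H^{r-1})$, so Theorem 2 forces $T\le H+O_r(1)$. □

*Remark 6.1.* We do not determine the leading constant when $D>r$ is fixed and only $H$ grows. There, Theorems 2 and 3 give
$$\frac{D-r+1}{(r!)^{1/r}}-o(1)\;\le\;\frac{T_r(D,H)}{H}\;\le\;\binom Dr^{1/r}+o(1).$$
The upper bound is attained at $D=r$, and asymptotically as $D\to\infty$. We conjecture that it is attained for every $D\ge r$.

## 7 RELATED WORK

**Head complexity on bits.** The closest work is Anonymous (2026), which supplies the model, the bound $DH\ge T$, and the case $r=1$. It also uses Warren's theorem to show that threshold degree does not determine head count for asymmetric functions. Hsu & Xu (2026) prove the symmetric law without positional embeddings. Viswanathan et al. (2026) prove it for linear readouts with additive embeddings, and give a ten-bit function that needs more heads than its threshold degree. Rajaraman et al. (2026) treat parity and general Boolean functions. The view of a head as a ratio of affine functions appears in Kozachinskiy et al. (2026) and Hsu (2026). For symmetric targets, the lower bounds in these works go through polynomial degree. Such bounds cannot detect the factor $(r!)^{1/r}$ or the exponent $r/D$.

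**Larger alphabets.** Sälzer et al. (2025) show that multilayer transformers express polynomial inequalities in symbol counts. Dooley et al. (2026) use VC dimension to show that transformers of fixed size miss some symmetric functions on six symbols. Those results concern which functions are expressible. Ours determine the resources one layer needs at a given threshold degree.

**Sources of the methods.** Lemma 5.2 adapts the stationarity argument of Ådlandsvik (1987), Nenashev (2017), and Blomenhofer & Casarotti (2023). They apply it to intersections of linear spans, and we apply it to components of a zero set. Passing from an isolated high-order zero to jet generation is a standard use of multiplier ideals (Demailly, 1992; Lazarsfeld, 2004). Lemma 2.2 is a form of multivariate partial fractions (Leinartas, 1978), and the duality in Theorem 4(i) is familiar from ridge functions (Lin & Pinkus, 1993). The maximum-volume bases in Theorem 1 are barycentric spanners (Awerbuch & Kleinberg, 2008). Lemma 3.1 follows the block-sensitivity argument of Nisan & Szegedy (1994).

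## A PARTIAL FRACTIONS IN SEVERAL VARIABLES

*Proof of Lemma 2.2.* In homogeneous coordinates, $V_D(z)$ is spanned by the functions $P/\ell^a$, where $P$ is a form of degree $|a|\le D$. Assume general position. For each $S$ with $|S|\le r$, fix a complement $W_S$ to $\operatorname{span}\{\ell_h:h\in S\}$ in the space of linear forms. Call $P/\ell^a$ *reduced* if $S=\operatorname{supp}a$ has size at most $r$ and $P\in\operatorname{Sym}^{|a|}W_S$.

Every $P/\ell^a$ with $\deg P=|a|$ is a sum of reduced terms whose exponents have size at most $|a|$. To see this, write $P=P_0+\sum_{h\in S}\ell_hP_h$, where $S=\operatorname{supp}a$. Here $P_0\in\operatorname{Sym}^{|a|}W_S$ if $|S|\le r$, and $P_0=0$ otherwise. Cancel each $\ell_h$ and induct on $|a|$.

Now take a sum $\sum_aP_a/\ell^a$ of reduced terms, and suppose $s=\max\{|a|:P_a\ne0\}\ge1$. Choose $a^*$ attaining the maximum, and let $S=\operatorname{supp}a^*$. Along $L_S$, the term with exponent $a$ has pole order at most $\sum_{h\in S}a_h$. This is less than $s$ unless $\operatorname{supp}a\subseteq S$ and $|a|=s$. The terms of the latter kind have leading part $\sum_a(P_a|_{L_S})\,\ell^{-a}$. These are distinct monomials in the independent variables $(\ell_h)_{h\in S}$, and $P_{a^*}|_{L_S}\ne0$. So the sum has pole order exactly $s$ along $L_S$.

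Applying this to a reduced expansion of $\Pi/Q^e$ proves (ii). It also shows that reduced expansions are unique. A given support of size $j$ carries $\binom{s-1}{j-1}$ exponents with $|a|=s$, and each has a space of numerators of dimension $\binom{s+r-j}{r-j}$. Hence $\dim V_D(z)=R(D,H)$.

After multiplication by $Q^D$, the generators of $V_D(z)$ depend polynomially on $z$. Their rank at any $z$ is at most their generic rank. This proves (i).

For (iii), comparing factors gives
$$\binom{s-1}{j-1}\binom{s+r-j}{r-j}\le\frac{(s+1)\cdots(s+r-1)}{(j-1)!\,(r-j)!}=\binom{r-1}{j-1}\binom{s+r-1}{r-1},$$
with ratio tending to $1$ as $s\to\infty$. Substitute this in (1), and use
$$\sum_j\binom Hj\binom{r-1}{j-1}=\binom{H+r-1}{r},\qquad\sum_{s=1}^D\binom{s+r-1}{r-1}=\binom{D+r}{r}-1.\qquad□$$

## B FLATTENING AND SIGNED AVERAGING

*Proof of Lemma 3.1.* Let $\omega^*$ maximize $G$, and split the coordinates into $s$ parts of size $\kappa$. Suppose that in every part, some change to $\omega^*$ brings $G$ below $(1-\varepsilon)M$. Make these $s$ changes independently, each with probability $\theta$, and let $p(\theta)$ be the expected value of $G$.

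Then $p$ is a polynomial of degree at most $\Delta$, with $0\le p\le M$ on $[0,1]$ and $p'(0)\le-s\varepsilon M$. Markov's inequality for polynomials gives $|p'(0)|\le2\Delta^2M$, contrary to the choice of $s$. So some part admits no such change. Leave that part free, and fix the other coordinates as in $\omega^*$. □

*Proof of Lemma 3.2.* For $j=0,\dots,\Delta$ we construct measures on the first $j(j+1)/2$ coordinates, with $\delta$ summed over those coordinates. They will satisfy (b) and (c), and also (a) for $\deg P<j$. For $j=0$, take the unit mass on the empty product. Given $\nu_u$ at stage $j$, add the next $m=j+1$ coordinates $\omega'$, and let $\delta'(\omega')$ be their contribution.

Write $[i]$ for the unit mass at state $i$. Let $v$ lie in the span of every new basis. For a new coordinate $k$, expand $v=\sum_ic_i\delta_k(i)$ and set
$$Z_k(v)=\sum_ic_i\big([i]-[0]\big).$$
This measure has mass zero and is linear in $v$. Multiplying it by the function $\delta_k$ gives
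$$\delta_kZ_k(v)=v\,[0]+Y_k(v),\qquad Y_k(v)=\sum_ic_i\delta_k(i)\big([i]-[0]\big).\tag{4}$$
The vector-valued measure $Y_k(v)$ also has mass zero and is linear in $v$. For $0\le i\le m$ put
$$B_i(v)=\frac{(m-i)!}{m!}\sum_{|S|=i}\ \bigotimes_{k\in S}Z_k(v)\otimes\bigotimes_{k\notin S}[0],$$
where $S$ ranges over sets of new coordinates.

Since $\delta_k(0)=0$, we have $\delta'B_0=0$. For $i\ge1$, equation (4) gives $\delta'B_i=vB_{i-1}+E_i$, where $E_i$ collects the terms containing a factor $Y_k$. This uses that each set of size $i-1$ lies in $m-i+1$ sets of size $i$.

Both $B_i$ and $E_i$ are homogeneous of degree $i$ in $v$. Both annihilate functions of degree less than $i$, because each of their terms has $i$ factors of mass zero. Summing over $i$,
$$(\delta'-v)\sum_{i=0}^mB_i(v)=\sum_{i=1}^mE_i(v)-vB_m(v).\tag{5}$$

Now put $v(\omega)=u-\delta(\omega)$, which lies in the span of every new basis, and define
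$$\nu'_u(\omega,\omega')=\nu_u(\omega)\sum_{i=0}^mB_i(v(\omega))(\omega').$$
Its mass is $1$. Under the hypothesis of (c), the coefficients of $v(\omega)$ in each new basis are at most $\beta+\kappa$ in absolute value. The total variation therefore grows by a factor depending only on $\Delta,H,\beta$, which proves (c). It suffices to check (a) and (b) on products $P(\omega)P'(\omega')$.

For (b), the integral of $P'$ against $\sum_iB_i(v)$ is a polynomial in $v$ of degree at most $\deg P'$. After substituting $v=u-\delta(\omega)$, each term is a polynomial in $u$ of some degree $e$ times a function of $\omega$ of degree at most $\deg P'-e$. Multiply by $P$ and apply (b) for $\nu_u$.

For (a), let $\deg P+\deg P'\le j$. Since $\delta+\delta'-u=\delta'-v$, we must show that the right side of (5) contributes zero. The term $vB_m$ does, because $\deg P'<m$. The term $E_i$ does unless $\deg P'\ge i$.

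In that remaining case $\deg P\le j-i$, and each coordinate of $\int P'\,dE_i(v)$ is a form of degree $i\ge1$ in $v$. Its product with $P$ is a sum of terms, each a coordinate of $u-\delta(\omega)$ times a function of degree at most $j-1$. These integrate to zero by (a) for $\nu_u$. □
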